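# What Does One More Path Buy? Topological Width and the Best Convergence Rate of ReLU Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Huang and Wang (2023) describe a ReLU architecture by its number $P$ of end-to-end paths and by their depths, and argue that more paths speed up training. We ask how much each additional path is worth when the wiring and the learning rate are both optimized. At infinite layer width, this means minimizing the condition number of the neural tangent kernel over all architectures with $L$ layers and $P$ paths. On a fixed dataset with one positively correlated pair, we prove that the minimum is $1+(\Lambda_P+o(1))L^{-1+4^{1-P}}$ for every $P\ge2$, and we identify $\Lambda_P$. Every architecture attaining this order has path depths of order $L,L^{1/4},L^{1/16},\dots$. The gain stops at $(1+o(1))\log_4\log L$ paths. We also give a law that holds uniformly in the sample size. On $d$-dimensional data, it replaces the powers of four by a Fibonacci-type sequence of order $\lceil d/3\rceil$.

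## 1 Introduction

Training-free architecture search ranks networks by quantities available at initialization, such as the spectrum of the neural tangent kernel (**NTK**) of Jacot et al. (2018). Chen et al. (2023) study how this spectrum depends on the computational graph. Their edges are ReLU layers, skip connections or zeros. They summarize a graph by its *topological width* $P$, the number of end-to-end paths, and its *topological depths* $d_1,\dots,d_P$, the numbers of layers on those paths. From bounds on least eigenvalues, they conclude that convergence favors many short paths.

They also note that different architectures need different learning rates. Linearized gradient descent on the squared loss multiplies the residual by $I-\eta G$, where $G$ is the NTK matrix, and

$$\min_\eta\|I-\eta G\|=\frac{\kappa-1}{\kappa+1},\qquad \kappa=\frac{\lambda_{\max}(G)}{\lambda_{\min}(G)}.$$

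With a tuned rate, the condition number $\kappa$ is therefore the quantity to minimize. Treating topological width as a resource, we ask:

*Q1: Under a fixed budget of layers, by how much does each additional path improve the best possible condition number?*

*Q2: Which architectures attain the optimum, and how do they depend on the data?*

To our knowledge, neither question has been studied. Our contributions are:

- **The value of a path.** On a fixed dataset, each additional path takes a fourth root of the optimal value of $L(\kappa-1)$. We determine the leading constant, and the number of paths at which the gain stops.
- **The optimal graphs.** Every architecture of optimal order is a long chain that receives the input again at doubly exponentially spaced distances from the output.
- **The role of the data.** For growing datasets, we reduce the search over graphs to a scalar equation. We solve it up to constants for data of any fixed intrinsic dimension.

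## 2 Related Works

### 2.1 Graph Topology and Convergence

The architecture space comes from Chen et al. (2022, 2023). The path formulas in the latter paper are derived assuming that merging paths have equal depths (their Remark E.2). The optimal graphs violate this assumption, so we use the exact kernel recursion.

Zhang et al. (2026) show that the position of a shortcut can change the convergence rate of a *linear* network exponentially, and leave the nonlinear case open. Barzilai et al. (2023) compare the conditioning of convolutional kernels with and without residual connections.

Feeding the input to later layers is an old remedy for degeneracy at large depth (Duvenaud et al., 2014, following Neal). Feng and Kolter (2023) compute the NTK when this is done at every layer. Our concern is how few such connections suffice, and whether any other wiring does better.

### 2.2 Conditioning of Deep Kernels

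- **ReLU at large depth.** For a chain, the normalized off-diagonal NTK entries tend to $1/4$, so $\kappa\to1+N/3$ on $N$ samples (Xiao et al., 2020; Huang et al., 2020). Xiao et al. obtain the same limit for residual networks. Hayou et al. (2019), Liu et al. (2025), and Terjék and González-Sánchez (2025) give rates and finite-depth results. Our Lemma A.1 is a convenient form of these known chain estimates.
- **Other activations.** With a centered activation, $\kappa\to1$ exponentially in depth (Agarwal et al., 2021). We keep the ReLU and vary only the graph.
- **Least eigenvalues.** Karhadkar et al. (2024) bound $\lambda_{\min}$ for chains on separated data. We use the standard argument by Hadamard powers and diagonal dominance, as in Oymak and Soltanolkotabi (2020).

These works analyze prescribed families of networks. We prove lower bounds over all graphs and match them.

## 3 The Value of a Path in Network Architectures

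This section explains the results informally. Section 4 states them, and the appendices prove them.

### 3.1 Combs

A **comb** consists of a chain of ReLU layers from input to output, its *spine*, together with $P-1$ *teeth*. Starting at the output, divide the spine's nodes into blocks of sizes $n_1,\dots,n_P$. For $j<P$, the earliest node of block $j$ also receives the input through a separate chain of $h_j$ layers. When $h_j=0$, this tooth is a skip connection. A comb has $P$ paths.

### 3.2 How Convergence Depends on Topological Width

**3.2.1 A fourth root per path.** A chain of length $n$ adds about $n$ to the diagonal of the NTK and $n/4$ to each off-diagonal entry. If two samples enter it at a constant angle, it also multiplies the off-diagonal contribution of all earlier layers by about $n^{-3}$.

In a plain chain the angle collapses, and this damping is lost. A tooth restores the angle. The off-diagonal entries of a comb are therefore of order

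$$n_1+\frac{n_2}{n_1^3}+\frac{n_3}{n_1^3n_2^3}+\cdots,$$

while the diagonal is of order $L$. Balancing the terms gives $n_{j+1}\asymp n_j^4$ and $\kappa-1\asymp L^{-1+4^{1-P}}$. For $P=2,3,4$, the rates are $L^{-3/4}$, $L^{-15/16}$ and $L^{-63/64}$. No other graph does better (Theorems 4.1 and 4.2).

**3.2.2 Few paths suffice.** No number of paths improves on the order $1/L$. About $\log_4\log L$ paths are necessary and sufficient to reach it (Theorem 4.3).

**3.2.3 Dimension changes the exponents.** A short block does not damp pairs of nearby samples, and low-dimensional datasets contain many such pairs. For $N$ well-spaced samples in dimension $d$ and $L\ge N^{1/d}$, the optimal $\kappa$ has order $1+NL^{-1+1/F_P}$, with a logarithmic correction when $3$ divides $d$ (Theorem 4.5).

| $d$ | $F_1$ | $F_2$ | $F_3$ | $F_4$ | $F_5$ |
|---|---|---|---|---|---|
| 1 | 1 | 2 | 3 | 4 | 5 |
| 2 | 1 | 3 | 7 | 15 | 31 |
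| 3 | 1 | 4 | 13 | 40 | 121 |
| 4 | 1 | 4 | 14 | 47 | 156 |
| 6 | 1 | 4 | 16 | 61 | 232 |
| $\ge12$ | 1 | 4 | 16 | 64 | 256 |

**Implications.**

- On such data, a chain has $\kappa\gtrsim N$ at every depth. For $d>6$, the budget needed for bounded $\kappa$ has order $N^{4/3}$ with two paths and $N^{16/15}$ with three.
- At large budgets, the fastest architectures are deep. Their longest path has order $L$ layers.
- Width and depths do not determine convergence. Parallel chains with the same depths as an optimal comb keep $\kappa$ bounded away from $1$ (Remark B.1).

## 4 Formal Results

### 4.1 Problem Setup and Notations (for Section 3.1)

An architecture is a directed acyclic graph on nodes $0,\dots,H$, with every node on a path from $0$ to $H$. Zero edges are deleted, so each edge is a skip or a layer. We allow parallel edges, since subdividing one with a skip changes nothing below.

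For a unit input $x$, set $X^{(0)}=m^{-1/2}Ux$. A layer $e$ with tail $s(e)$ outputs $Y_e=\sqrt{2/m}\,\mathrm{ReLU}(W_eX^{(s(e))})$, and a skip copies its tail. Each node sums its incoming edges. The network outputs $w^\top X^{(H)}$. All weights are independent standard Gaussians, and all except $U$ are trained. We let $m\to\infty$ first.

Let $\mathcal A(L,P)$ be the set of architectures with at most $L$ trained layers, counting the readout, and at most $P$ end-to-end paths. The data are $N\ge2$ distinct unit vectors, with

$$\rho_{ab}=\langle x_a,x_b\rangle=\cos\theta_{ab},\qquad \delta=\min_{a\ne b}\theta_{ab}.$$

Define $\kappa^*(L,P)$ as the least condition number of the limiting NTK matrix over $\mathcal A(L,P)$. Only finitely many kernels occur, by Eq. (3) below.

We always assume $\cos\delta>0$, meaning that some pair is positively correlated. Some assumption is needed, since a linear model has $\kappa=1$ on orthonormal data. Constants $c,C>0$ are absolute unless stated otherwise.

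We use the arc-cosine map (Cho and Saul, 2009) and its derivative,

$$f(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad \dot f(\cos\theta)=1-\frac\theta\pi .$$

Write $f^n$ for the $n$-th iterate and $A(z)=\lim_n n^3(f^n)'(z)$. This limit exists for $-1\le z<1$ by Lemma A.1.

### 4.2 Analysis on a Fixed Dataset (for Sections 3.2.1 and 3.2.2)

**Theorem 4.1** (Lower Bound for All Architectures). *For all $L,P\ge1$,*

$$\kappa^*(L,P)\ge1+\frac{\cos\delta}{6}\,L^{-1+4^{1-P}}.$$

**Theorem 4.2** (Exact Rate and Optimal Architectures). *Fix the data and $P\ge2$.*

*(i) As $L\to\infty$,*

$$\kappa^*(L,P)=1+(\Lambda_P+o(1))\,L^{-1+4^{1-P}},$$

*where $\Lambda_P\in(0,\infty)$ is given by Eq. (11).*

*(ii) For each $B$ there is a $C$, depending also on $P$ and the data, such that the following holds for all large $L$. Every architecture in $\mathcal A(L,P)$ with $\kappa\le1+BL^{-1+4^{1-P}}$ has exactly $P$ paths and has the kernel of a comb with all $h_j\le C$. Its depths, in increasing order, satisfy*

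$$C^{-1}L^{4^{p-P}}\le d_p\le C\,L^{4^{p-P}}\qquad(p=1,\dots,P).$$

*(iii) Suppose $\rho_{ab}=\rho$ for all $a\ne b$. Put $w_j=3\cdot4^{-j}$ for $j<P$ and $w_P=4^{1-P}$. Then*

$$\Lambda_P=\frac N4\prod_{j=1}^{P}\Big(\frac{P-j+1}{w_j}\Big)^{w_j}\ \prod_{j=1}^{P-1}A\Big(1-\frac{1-\rho}{P-j+1}\Big)^{4^{-j}}.$$

**Theorem 4.3** (Number of Useful Paths). *Let $L\ge CN/\delta$ and $k=2+\log_4\log_2L$. Some architecture with $L$ layers and at most $k+2\sqrt k$ paths has $\kappa\le1+CN/(\delta L)$. Conversely, for fixed data and fixed $B$, the bound $\kappa^*(L,P)\le1+B/L$ requires $P\ge\log_4\log L-O(1)$.*

### 4.3 Analysis on Growing Datasets (for Section 3.2.3)

In this subsection we assume that all $\rho_{ab}\ge1/2$. Appending a constant coordinate, $x\mapsto(x,\sqrt3)/2$, gives any dataset this property.

Let $\mathcal I(\ell_1,\dots,\ell_k)$ be the operator norm of the matrix with zero diagonal and off-diagonal entries $\prod_{i\le k}(1+\theta_{ab}\ell_i)^{-3}$. For $k=0$ it equals $N-1$. Define

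$$S_P(L)=\min_{\ell_j\ge0,\ \ell_1+\dots+\ell_P=L}\ \max_j\ \ell_j\,\mathcal I(\ell_1,\dots,\ell_{j-1}).\tag{1}$$

Lemma C.1 reduces this minimization to one monotone scalar equation.

Let $M$ be the least positive integer with $\max_a\sum_{b\ne a}\rho_{ab}^M\le1/2$, and put $\omega=M^{-1/2}$. Since $\rho_{ab}\le e^{-\delta^2/2}$ for $a\ne b$, we have $\omega\ge c\delta/\sqrt{\log N}$.

**Theorem 4.4** (Optimum for General Data). *For all $L>P\ge1$,*

$$\frac1{16P}\cdot\frac{S_P(L)}{L\min(1,L\delta)}\ \le\ \kappa^*(L,P)-1\ \le\ CP^{10}\,\frac{S_P(L)}{L\min(1,L\omega)}.$$

*A comb whose teeth are skip connections satisfies the upper bound.*

For fixed $P$ and $L\ge1/\omega$, the two sides agree up to a constant that does not depend on the data.

Call the data *$d$-regular with constant $B$* if, for all $a$ and all $0<u\le\pi/3$,

$$B^{-1}Nu^d\le\#\{b:\theta_{ab}\le u\}\le1+BNu^d.$$

Maximal separated subsets of a compact $d$-dimensional submanifold are examples. Put $p=\lceil d/3\rceil$, $\gamma_1=\dots=\gamma_{p-1}=3$ and $\gamma_p=d-3(p-1)$. Define

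$$F_j=1+\sum_{i=1}^p\gamma_iF_{j-i}\quad(j\ge1),\qquad F_j=0\quad(j\le0).\tag{2}$$

**Theorem 4.5** (Optimum in Dimension $d$). *For $d$-regular data with $d\ge1$, and all $L>P\ge1$,*

$$\kappa^*(L,P)\asymp\Big(1+\frac NL\big(L\log^{\chi}L\big)^{1/F_P}\Big)\max\Big(1,\frac{N^{1/d}}L\Big).$$

*Here $\chi=F_{P-p}$ if $d=3p$, and $\chi=0$ otherwise. The implied constants depend only on $d$, $B$ and $P$.*

## 5 Conclusion and Discussions

We determined how the best convergence rate of a wide ReLU network depends on its topological width. The first few paths give polynomial gains, provided that they join a deep chain at the right scales.

There are three limitations. First, layer width tends to infinity before depth does. We give no finite-width bounds or experiments, and our asymptotics do not contradict the experiments of Chen et al. (2023) on four-node cells.

Second, Theorem 4.4 loses a power of $P$, and for $L<1/\omega$ it can lose a further $O(\sqrt{\log N})$.

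Third, we optimize convergence alone. The leave-one-out residuals of kernel interpolation are $(G^{-1}y)_a/(G^{-1})_{aa}$, so their norm is at least $\|y\|/\kappa$. A kernel with $\kappa$ near $1$ therefore only memorizes. The range relevant to prediction is $\kappa\gg1$, which Theorems 4.4 and 4.5 also cover.

## A Propagation of the NTK

### A.1 The Exact Recursion

We use the following theorem of Yang (2020). Consider a fixed network built from Gaussian matrices and coordinatewise maps that are polynomially bounded, together with their weak derivatives. Suppose its readout is an independent centered Gaussian vector used nowhere else. Then its NTK converges almost surely. The limit can be computed by treating pre-activations from distinct matrices as independent Gaussians, and the transposed matrices in the backward pass as independent copies.

Expanding the skips gives $X^{(t)}=\nu_{0t}X^{(0)}+\sum_e\nu_{et}Y_e$. The integers $\nu$ count skip-only paths to $t$ from the input or from the head of $e$. Call the input or a layer a *source* of $t$ if its coefficient is nonzero.

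For two inputs with inner product $\rho$, let $q_t$ be the limiting squared norm at $t$, and $\rho_t$ the limiting correlation. Let $G_t$ be the NTK with the readout attached at $t$. Then

$$\begin{aligned}
q_t&=\nu_{0t}^2+\beta_t+\sum_e\nu_{et}^2q_{s(e)},\\
q_t\rho_t&=\nu_{0t}^2\rho+\beta_t+\sum_e\nu_{et}^2q_{s(e)}f(\rho_{s(e)}),\\
G_t&=q_t\rho_t+\sum_e\nu_{et}^2\dot f(\rho_{s(e)})\,G_{s(e)}.
\end{aligned}\tag{3}$$

Here $\beta_t=\pi^{-1}\sum_{e\ne e'}\nu_{et}\nu_{e't}\sqrt{q_{s(e)}q_{s(e')}}$, summed over ordered pairs. This term appears because the coordinates of $\sqrt m\,Y_e$ have limiting mean $\sqrt{q_{s(e)}/\pi}$. The last line has no further cross terms, because backward signals through distinct matrices are independent and centered.

Since $f(z)\ge z$, induction gives $\rho_t\ge\rho$. We write $\bar G(\rho)=G_H(\rho)/G_H(1)$. The normalized NTK matrix is $I+E$, where $E$ has zero diagonal and $E_{ab}=\bar G(\rho_{ab})$ otherwise.

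### A.2 Propagation along a Chain

For $n\ge1$, define

$$\Pi_n(z)=(f^n)'(z)=\prod_{i=0}^{n-1}\dot f(f^i(z)),\qquad \Gamma_n(z)=\sum_{k=0}^{n-1}f^k(z)\prod_{i=k}^{n-1}\dot f(f^i(z)).$$

On $[-1,1]$, the function $\Pi_n$ is nonnegative and nondecreasing, and $|\Gamma_n|\le n$.

**Lemma A.1.** *Let $z=\cos\theta$ with $0<\theta\le\pi/2$, and put $\theta_k=\arccos f^k(z)$. Then:*

1. $\frac1{3\pi}\le\frac1{\theta_{k+1}}-\frac1{\theta_k}\le\frac1\pi$.
2. $(1+n\theta)^{-3}\le\Pi_n(z)\le(1+n\theta/18)^{-3}$.
3. $\Gamma_n(z)\ge zn/4$.

*Moreover, $\Gamma_n/n\to1/4$ and $n^3\Pi_n\to A$ uniformly on compact subsets of $[-1,1)$. The function $A$ is continuous, nondecreasing, and positive on $(-1,1)$.*

*Proof.* Put

$$\psi(\theta)=f(\cos\theta)-\cos\theta=\frac1\pi\int_0^\theta u\sin u\,du=\int_{\theta_1}^{\theta}\sin u\,du.$$

Apply $(u/\theta)\sin\theta\le\sin u\le\sin\theta$ to both integrals. This gives $\theta-\theta_1\ge\theta^2/(3\pi)$ and $\theta_1^2\ge\theta^2(1-\theta/\pi)$. Claim 1 follows, since $(1-x)^{-1/2}\le1+x$ on $[0,1/2]$.

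Let $y=3\pi/\theta\ge6$. By Claim 1, $1-\theta_i/\pi\ge(i+y-3)/(i+y)$. Telescoping gives

$$\Pi_n(z)\ge\Big(1+\frac n{y-3}\Big)^{-3}\ge(1+n\theta)^{-3}.$$

The same bound with $6$ in place of $y$ gives Claim 3:

$$\Gamma_n(z)\ge z\sum_{k=0}^{n-1}\frac{(k+3)(k+4)(k+5)}{(n+3)(n+4)(n+5)}=z\Big(\frac{n+2}4-\frac{30}{(n+3)(n+4)(n+5)}\Big)\ge\frac{zn}4.$$

Convexity of $f$ gives $\psi(\theta_{k+1})\ge\dot f(\cos\theta_k)\psi(\theta_k)$, so $\Pi_n(z)\le\psi(\theta_n)/\psi(\theta)$. We have $\frac2\pi\cdot\frac{\theta^3}{3\pi}\le\psi(\theta)\le\frac{\theta^3}{3\pi}$. The derivative of $\psi^{-1/3}$ with respect to $1/\theta$ is therefore

$$\frac{\theta^3\sin\theta}{3\pi}\,\psi^{-4/3}\ge\frac2\pi(3\pi)^{1/3}.$$

Together with Claim 1, this completes Claim 2:

$$\Pi_n(z)^{-1/3}\ge1+\Big(\frac2\pi\Big)^{4/3}\frac{n\theta}{3\pi}\ge1+\frac{n\theta}{18}.$$

Finally, expanding the two integrals gives $1/\theta_{k+1}-1/\theta_k=1/(3\pi)+O(\theta_k)$. Hence $1/\theta_k=k/(3\pi)+O(\log k)$, locally uniformly in $z\in[0,1)$, and

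$$1-\frac{\theta_k}\pi=\Big(\frac k{k+1}\Big)^3\big(1+O(k^{-2}\log k)\big).$$

So $n^3\Pi_n$ converges locally uniformly to a positive limit. It follows that $\Gamma_n=\sum_kf^k(z)\Pi_n/\Pi_k\sim\sum_k(k/n)^3\sim n/4$, where $\Pi_0=1$. For $z<0$, use $f(z)\in[0,1/\pi]$, $\Pi_n(z)=\dot f(z)\Pi_{n-1}(f(z))$ and $|\Gamma_n(z)-\Gamma_{n-1}(f(z))|\le1$. $\square$

### A.3 Propagation through an Arbitrary Graph

Start a random walk at $v_0=H$. From node $t$, choose layer $e$ with probability $\nu_{et}^2q_{s(e)}/q_t$ and move to $s(e)$. With the remaining probability, stop. A *route* $R$ is an outcome of positive probability. It visits nodes $v_0,\dots,v_{D-1}$, with $D\le L$. Dividing the last line of (3) by $q_t$ and iterating gives

$$\bar G(\rho)=\frac{\mathbb E\,g_R(\rho)}{\mathbb E\,D},\qquad g_R=\sum_{i=0}^{D-1}\rho_{v_i}\prod_{k=1}^i\dot f(\rho_{v_k}).\tag{4}$$

For $\rho=\cos\theta\ge0$, each summand is at least $\cos\theta\,(1-\theta/\pi)^{L-1}$. Hence

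$$1-\bar G(\cos\theta)\le L\theta.\tag{5}$$

Call $v_i$ a *junction* if $i<D-1$ and $v_i$ has at least two sources. The number of paths from $0$ to $t$ satisfies

$$P_t=\nu_{0t}+\sum_e\nu_{et}P_{s(e)}.\tag{6}$$

Thus $P_{v_i}\ge P_{v_{i+1}}$, strictly at junctions. Cutting the route after each junction therefore produces $r\le P$ blocks. Let their sizes be $n_1,\dots,n_r$.

Within a block, $\rho_{v_i}=f(\rho_{v_{i+1}})$. Let $z_j=\cos\vartheta_j$ be the correlation at the node of block $j$ nearest the input. Grouping (4) by blocks gives

$$\dot f(\rho_H)\,g_R=\sum_{j=1}^r\Gamma_{n_j}(z_j)\prod_{i<j}\Pi_{n_i}(z_i).$$

If $\rho=\cos\theta\in(0,1)$, then $\vartheta_j\le\theta$, and Lemma A.1 yields

$$g_R(\rho)\ge\frac\rho4\,\Sigma,\qquad \Sigma=\sum_{j=1}^rn_j\prod_{i<j}(1+\vartheta_in_i)^{-3}.\tag{7}$$

### A.4 Propagation through a Comb

In a comb, write $q_j$ for the squared norm on block $j$, and $z_j$ for the correlation at its earliest node. Iterating (3) along the spine gives

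$$\dot f(\rho_H)\,G_H=\sum_jq_j\Gamma_{n_j}(z_j)\prod_{i<j}\Pi_{n_i}(z_i)+\mathcal R,\qquad|\mathcal R|\le\sum_jh_j.\tag{8}$$

The remainder collects the contributions of the layers in the teeth.

We also need *skip combs with multiplicities* $\mu_1,\dots,\mu_r\ge1$. In these, the earliest node of each block $j\le r$ receives $\mu_j$ parallel skips from the input. There are $\sum_j\mu_j$ paths, and $q_j=\sum_{i\ge j}\mu_i^2$. Unit multiplicities give the comb with all $h_j=0$.

**Lemma A.2.** *Consider such a comb with $\sum_jn_j=L$, and put $\epsilon_j=\mu_j^2/q_j$. Let $0<\theta\le\pi$, and suppose that $\theta\le\pi/2$ or $n_1\ge2$. Then $\arccos z_j\ge\sqrt{\epsilon_j}\,\theta/2$, and*

$$|\bar G(\cos\theta)|\le\frac{2q_1}{q_rL}\sum_{j=1}^rn_j\prod_{i<j}\Big(1+\frac{\sqrt{\epsilon_i}\,\theta n_i}{36}\Big)^{-3}.$$

*Proof.* By (3), $1-z_j\ge\epsilon_j(1-\cos\theta)$. Hence

$$\arccos z_j\ge\sqrt{2(1-z_j)}\ge2\sqrt{\epsilon_j}\sin(\theta/2)\ge\sqrt{\epsilon_j}\,\theta/2.$$

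The hypothesis ensures $\rho_H\ge0$, so $\dot f(\rho_H)\ge1/2$. Now apply (8) with $\mathcal R=0$, using the monotonicity of $\Pi_n$, Lemma A.1 and $G_H(1)\ge q_rL$. $\square$

## B Fixed Datasets

### B.1 Proof of Theorem 4.1

Take $\rho=\cos\delta$ and any route. Since $1+\vartheta_in_i\le3n_i$, the definition of $\Sigma$ gives

$$n_j\le\Sigma\prod_{i<j}(3n_i)^3,\qquad D\le\Sigma\prod_{i<r}(3n_i)^3.$$

Using $1+3\sum_{i<j}4^{i-1}=4^{j-1}$, induction gives

$$3n_j\le(3\Sigma)^{4^{j-1}},\qquad 3D\le(3\Sigma)^{4^{r-1}}.\tag{9}$$

Since $r\le P$ and $D\le L$, Eq. (7) now gives

$$g_R\ge\frac\rho{12}D^{4^{1-P}}\ge\frac\rho{12}\,D\,L^{-1+4^{1-P}}.$$

By (4), $\bar G(\rho)\ge\frac\rho{12}L^{-1+4^{1-P}}$. Interlacing with a $2\times2$ principal submatrix gives $\kappa\ge(1+\bar G(\rho))/(1-\bar G(\rho))\ge1+2\bar G(\rho)$. $\square$

*Remark B.1.* Suppose the architecture consists of at least two chains that meet only at the input and output. Every route then has $n_1=1$ and $r\le2$. So $\Sigma\ge D/27$ and $\kappa\ge1+(\cos\delta)/54$, whatever the depths.

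### B.2 Proof of Theorem 4.2

Put $\xi=L^{4^{1-P}}$. Constants in this proof may depend on $B$, $P$ and the data.

**Step 1: block lengths.** Suppose $\kappa\le1+B\xi/L$, and take $\rho=\cos\delta$. By (4) and (7), some route has $\Sigma\le CD\xi/L\le C\xi$. Eq. (9) gives $D^{4^{1-P}}\le CD\xi/L$. Since $P\ge2$, this forces $D\ge cL$.

Eq. (9) also gives $n_j\le C\xi^{4^{j-1}}$. For large $L$, it follows that $r=P$ and $n_P\ge cL$. Therefore

$$c\,\xi^{4^{P-1}}\le n_P\le\Sigma\prod_{j<P}(1+\vartheta_jn_j)^3 .$$

The upper bounds $\Sigma\le C\xi$ and $1+\vartheta_jn_j\le C\xi^{4^{j-1}}$ already bound the right side by $C\xi^{4^{P-1}}$. Each of them must therefore be tight up to a constant. Hence $n_j\asymp\xi^{4^{j-1}}$ for all $j$, and $\vartheta_j\ge c$ for $j<P$.

**Step 2: the graph.** The route has $P-1$ junctions. By (6), the path count must equal $1$ at $v_{D-1}$, increase by exactly $1$ at each junction, and stay constant elsewhere. This has three consequences:

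- Every layer on the route enters with coefficient $\nu=1$.
- The node $v_{D-1}$ is a copy of the input, because it has one source and the walk can stop there.
- Junction $j$ has exactly one further source. That source has coefficient $1$ and is reached by a single path, with some number $h_j$ of layers.

These paths may share layers with each other or with the route, which does not affect (3). So the kernel is that of the comb with blocks $n_j$ and teeth $h_j$. For this comb, $q_P=1$, $z_P=\rho$, and

$$q_j=q_{j+1}+1+\tfrac2\pi\sqrt{q_{j+1}}\,\mathbf 1_{h_j\ge1},\qquad 1-z_j=\frac{q_{j+1}\big(1-f^{n_{j+1}}(z_{j+1})\big)+1-f^{h_j}(\rho)}{q_j}.\tag{10}$$

By Lemma A.1, $f^n\to1$ uniformly on $[-1,1]$. Since $n_{j+1}\to\infty$ and $\vartheta_j\ge c$, Eq. (10) forces $h_j\le C$. The path depths are $D-1$ and $h_j+n_1+\dots+n_j-1$ for $j<P$. This proves (ii).

**Step 3: the limit.** Fix $h\in\mathbb Z_{\ge0}^{P-1}$ and $\tau\in(0,\infty)^{P-1}\times(0,1]$. Consider combs with teeth $h$ and $n_j/\xi^{4^{j-1}}\to\tau_j$.

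For each $\rho\in[-1,1)$ and $j<P$, Eq. (10) gives $z_j\to1-(1-f^{h_j}(\rho))/q_j$. Also $\rho_H\to1$ and $G_H(1)\sim\tau_PL$. By (8) and Lemma A.1,

$$\frac L\xi\,\bar G(\rho)\to\Phi_{h,\tau}(\rho):=\frac1{4\tau_P}\sum_{j=1}^Pq_j\tau_j\prod_{i<j}\tau_i^{-3}A\Big(1-\frac{1-f^{h_i}(\rho)}{q_i}\Big).$$

Let $\Delta(h,\tau)$ be the difference between the extreme eigenvalues of the matrix $[\mathbf 1_{a\ne b}\Phi_{h,\tau}(\rho_{ab})]$. Since $E\to0$, these combs satisfy $(L/\xi)(\kappa-1)\to\Delta(h,\tau)$. Define

$$\Lambda_P=\inf_{h,\tau}\Delta(h,\tau).\tag{11}$$

Every pair $(h,\tau)$ is realized within the budget for large $L$. Indeed, take $n_j=\lceil\tau_j\xi^{4^{j-1}}\rceil$ for $j<P$, and $n_P=\lfloor\tau_PL\rfloor-\sum_{j<P}(n_j+h_j)$. Hence $\limsup(L/\xi)(\kappa^*-1)\le\Lambda_P<\infty$.

Steps 1 and 2 therefore apply to the optimal architectures. Every subsequence of them has a further subsequence along which $h$ is constant and the normalized block lengths converge to an admissible $\tau$. So the lower limit is at least $\Lambda_P$. Theorem 4.1 gives $\Lambda_P>0$, which proves (i).

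**Step 4: equiangular data.** Here $\Delta=N\Phi_{h,\tau}(\rho)$. We have $q_j\ge P-j+1$ and $f^{h_j}(\rho)\ge\rho$, with equality when $h=0$. Since $A$ is nondecreasing, $h=0$ is optimal.

Write $\Phi_{0,\tau}=(4\tau_P)^{-1}\sum_jT_j$, with $T_j$ the $j$-th summand above. The weights $w_j$ sum to $1$, so the weighted AM–GM inequality gives

$$\sum_jT_j\ge\prod_j(T_j/w_j)^{w_j}.$$

For $i<P$ we have $\sum_{j>i}w_j=4^{-i}=w_i/3$, so $\tau_i$ cancels from the product. Thus $N\Phi_{0,\tau}$ is at least $\tau_P^{w_P-1}\ge1$ times the constant in (iii).

For equality, fix $\tau_1$ and solve $T_j/w_j=T_1/w_1$ successively for $\tau_2,\dots,\tau_P$. Then $\tau_P$ is a constant multiple of $\tau_1^{4^{P-1}}$, so some choice of $\tau_1$ gives $\tau_P=1$. $\square$

### B.3 Proof of Theorem 4.3

By Theorem 4.1, $\kappa^*\le1+B/L$ implies $L^{4^{1-P}}\le6B/\cos\delta$. This proves the converse.

For the construction, put $K=\lceil100/\delta\rceil$ and $n_j=K\,2^{j+1+4^{j-1}}$. Let $r$ be the first index with $n_1+\dots+n_r\ge L$, and shorten $n_r$ to obtain equality. If $r\ge2$, then $2^{4^{r-2}}\le n_{r-1}<L$. Hence $r\le k$.

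Use the skip comb with $\mu_j=\lceil2^{-j}\sqrt r\rceil$ for $j<r$ and $\mu_r=\lceil\sqrt r\rceil$. It has at most $r+2\sqrt r$ paths, and $r\le q_r\le q_1\le7r$. For $i<r$ it follows that $\sqrt{\epsilon_i}\ge2^{-i}/\sqrt7$, so $\sqrt{\epsilon_i}\,\delta n_i/36\ge2^{1+4^{i-1}}$. Lemma A.2 gives

$$|E_{ab}|\le\frac{14K}L\sum_{j\ge1}2^{5-2j}\le\frac{150K}L .$$

For $L\ge CN/\delta$, this implies $\|E\|\le1/2$. Then $\kappa-1\le4\|E\|\le CN/(\delta L)$. $\square$

## C Growing Datasets

### C.1 Two Lemmas

**Lemma C.1** (Greedy Block Lengths). *For $S>0$, define recursively*

$$\ell_j(S)=S/\mathcal I(\ell_1(S),\dots,\ell_{j-1}(S)).$$

*Then $S_P(L)$ is the unique solution of $\sum_{j\le P}\ell_j(S)=L$, and these lengths attain the minimum in (1). Moreover, $S_P(L)/L$ is nonincreasing in $L$. The same holds with $\mathcal I$ replaced by any positive continuous function that is nonincreasing in each argument.*

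*Proof.* By induction, $\ell_j(S)/S$ is continuous and nondecreasing in $S$. So the equation has a unique solution, and $S/L$ is nonincreasing in $L$.

If a sequence $\ell'$ has objective value $S'$ in (1), a second induction gives $\ell'_j\le\ell_j(S')$ for all $j$. Thus $L\le\sum_j\ell_j(S')$, and $S'$ is at least the solution. The greedy lengths attain it. $\square$

**Lemma C.2** (Least Eigenvalue of a Comb). *A skip comb with unit multiplicities, at most $P$ blocks and $\sum_jn_j=L>P$ satisfies $\lambda_{\min}(I+E)\ge cP^{-7}\min(1,L\omega)$.*

*Proof.* Let $0<\theta\le1$. Numbering the spine from the output,

$$G_H(\cos\theta)=\sum_{i=0}^{L-1}q_{v_i}\rho_{v_i}\prod_{k=1}^i\dot f(\rho_{v_k}),\qquad1\le q_{v_i}\le P.$$

The longest block has $n\ge L/P$ nodes, so $n\ge2$. Its initial angle is $\vartheta\ge\theta/(2\sqrt P)$ by Lemma A.2. All its angles are at least $\vartheta/(1+n\vartheta)$ by Lemma A.1.

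For each of its earliest $\lfloor n/2\rfloor$ nodes, the product above contains at least $n/2$ factors from this block. That product is therefore at most $1-c\min(1,n\vartheta)$. Since $G_H(1)\le PL$, we obtain

$$1-\bar G(\cos\theta)\ge\alpha\min(1,L\theta),\qquad\alpha=cP^{-7/2}\le1.\tag{12}$$

Both $f$ and $\dot f$ have nonnegative Taylor coefficients. Hence $\bar G(\rho)=\mathbb E\rho^Z$ for a random nonnegative integer $Z$. Put $\phi=\min(\omega,1/L)$. From $1-\cos^Z\phi\ge\frac13\min(1,Z\phi^2)$ and (5), we get $\mathbb E\min(1,Z\phi^2)\le3L\phi$.

For $0<\varepsilon\le1$,

$$1-\cos^Z(\varepsilon\phi)\le\mathbf 1_{Z\ge\phi^{-2}}+\tfrac12\varepsilon^2\min(1,Z\phi^2).$$

Take expectations, apply (12) and choose $\varepsilon=\alpha/3$. Since $\phi^{-2}\ge M$, this gives

$$\Pr(Z\ge M)\ge\big(\alpha\varepsilon-\tfrac32\varepsilon^2\big)L\phi=\alpha^2L\phi/6.$$

Every matrix $[\rho_{ab}^k]$ is positive semidefinite. For $k\ge M$, its least eigenvalue is at least $1/2$ by diagonal dominance. Therefore $\lambda_{\min}(I+E)\ge\alpha^2L\phi/12$. $\square$

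### C.2 Proof of Theorem 4.4

Since $E$ has trace zero,

$$\frac{\|E\|}{\lambda_{\min}(I+E)}\le\kappa-1\le\frac{2\|E\|}{\lambda_{\min}(I+E)}.\tag{13}$$

We use repeatedly that the operator norm of a nonnegative matrix is monotone in its entries.

**Lower bound.** There are at most $2P_t-1$ routes starting from a node $t$, by induction using (6). Indeed, if $t$ has one source, it has one route or as many as the tail of that source. Otherwise it has at most $1+\sum_{e:\nu_{et}>0}(2P_{s(e)}-1)\le2P_t-1$ routes.

Some route $R$ therefore satisfies $\Pr(R)\,D\ge\mathbb ED/(2P)$. Every route contributes nonnegatively to (4), so $E_{ab}\ge g_R(\rho_{ab})/(2PD)$ for all $a\ne b$. The block sizes of $R$ do not depend on the pair $a,b$. By (7), the assumption $\rho_{ab}\ge1/2$ and Lemma C.1,

$$\|E\|\ge\frac{\max_jn_j\,\mathcal I(n_1,\dots,n_{j-1})}{16PD}\ge\frac{S_P(D)}{16PD}\ge\frac{S_P(L)}{16PL}.$$

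Interlacing and (5) give $\lambda_{\min}(I+E)\le\min(1,L\delta)$. Now apply (13).

**Upper bound.** Let $S=S_P(L)$ and $\ell_j=\ell_j(S)$. Take blocks $n_j=\lceil36\sqrt P\,\ell_j\rceil$, and truncate this sequence when its sum reaches $L$. With unit multiplicities, $\epsilon_j\ge1/P$, so Lemma A.2 gives

$$\|E\|\le\frac{2P}L\sum_{j\le P}(36\sqrt P\,\ell_j+1)\,\mathcal I(\ell_1,\dots,\ell_{j-1})\le\frac{2P^2}L\big(36\sqrt P\,S+N-1\big).$$

Let $j$ be the first index with $\ell_j\ge1/P$. The earlier lengths sum to at most $1$, and all angles are at most $\pi/3$. So $\mathcal I(\ell_1,\dots,\ell_{j-1})\ge e^{-\pi}(N-1)$, which gives $N-1\le e^\pi PS$.

Hence $\|E\|\le CP^3S/L$. Lemma C.2 and (13) finish the proof. $\square$

### C.3 Proof of Theorem 4.5

Constants now depend on $d$, $B$ and $P$.

**Step 1: reduction to an integral.** Regularity gives $\delta\asymp N^{-1/d}$. It also gives $\sum_{b\ne a}e^{-k\theta_{ab}^2/2}\le CNk^{-d/2}$, so $\omega\ge cN^{-1/d}$. Appendix C.2 shows in addition that $\kappa^*\ge1/\min(1,L\delta)$. With Theorem 4.4, these facts yield

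$$\kappa^*\asymp\big(1+S_P(L)/L\big)\max(1,N^{1/d}/L).\tag{14}$$

Define

$$\mathcal J(\ell_1,\dots,\ell_k)=\int_0^{\pi/3}u^{d-1}\prod_{i\le k}(1+u\ell_i)^{-3}\,du.$$

The product is nonincreasing in $u$. Integrating the regularity bounds over its level sets shows that, for each $a$,

$$\sum_b\prod_{i\le k}(1+\theta_{ab}\ell_i)^{-3}\asymp1+N\mathcal J,$$

where the sum includes $b=a$. The norm of a nonnegative symmetric matrix lies between its extreme row sums. Hence $1+\mathcal I\asymp1+N\mathcal J$.

Let $\tilde S$ be the minimum in (1) with $\mathcal J$ in place of $\mathcal I$. Since every $\ell_j\le L$,

$$L+S_P(L)\asymp L+N\tilde S.\tag{15}$$

**Step 2: the integral.** Let $1\le\ell_1\le\dots\le\ell_{j-1}$, and set $\ell_i=1$ for $i\le0$. Up to constants, $\mathcal J(\ell_1,\dots,\ell_{j-1})$ is the integral over $(0,1]$ of

$$u^d\prod_{i<j}\max(1,u\ell_i)^{-3}$$

with respect to $du/u$. This function is a piecewise power of $u$. Its exponent starts at $d$ and drops by $3$ at each of $1/\ell_{j-1},1/\ell_{j-2},\dots$.

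Its maximum is attained at $u=1/\ell_{j-p}$ and equals $\prod_{i\le p}\ell_{j-i}^{-\gamma_i}$. If $d=3p$, it stays at this value until $u=1/\ell_{j-p-1}$. Elsewhere it decays away from the maximum at least as fast as a fixed power. Therefore

$$\mathcal J(\ell_1,\dots,\ell_{j-1})\asymp\Big(1+\mathbf 1_{d=3p}\log\frac{\ell_{j-p}}{\ell_{j-p-1}}\Big)\prod_{i=1}^p\ell_{j-i}^{-\gamma_i}.\tag{16}$$

**Step 3: the recurrence.** Apply Lemma C.1 to $\mathcal J$. The greedy lengths are nondecreasing in $j$, because appending an argument decreases $\mathcal J$. They exceed $1$ for large $S$. We claim that, as $S\to\infty$,

$$\ell_j(S)\asymp S^{F_j}(\log S)^{-\chi_j},\qquad\chi_j=\mathbf 1_{d=3p}\,F_{j-p}.$$

Taking differences in (2) shows that $F_0<F_1<F_2<\cdots$. Assume the claim for indices below $j$. The first factor in (16) then has order $\log S$ if $d=3p$ and $j>p$, and equals $1$ otherwise.

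Substitute (16) into $\ell_j=S/\mathcal J$. The exponent of $S$ is $1+\sum_i\gamma_iF_{j-i}=F_j$. The exponent of $1/\log S$ is $\mathbf 1_{d=3p,\,j>p}+\sum_i\gamma_i\chi_{j-i}=\chi_j$. This proves the claim.

The last length dominates the sum, so $L\asymp\tilde S^{F_P}(\log\tilde S)^{-\chi}$ for large $L$. Inverting gives $\tilde S\asymp(L\log^\chi L)^{1/F_P}$. For bounded $L\ge2$, both sides have order $1$. Substituting into (15) and (14) proves the theorem. $\square$
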